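\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Fb}{\overline{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}

\title{On dominating the empirical tail by extreme value fitting in iid settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tail estimators based on extreme value theory can beat nonparametric ones when the target is extreme enough, and can lose to them otherwise. This study shows that under the integrated relative mean squared error the gain can be had without the loss. The best estimator based on exceedance counts has normalized risk $1+1/2+\cdots+1/n$ for every continuous distribution. We construct a piecing-together estimator whose risk is strictly smaller for every continuous distribution, at every sample size beyond a bound that does not depend on the distribution. No tail assumption is made.

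The improvement is of first order. In the Hall class the risk ratio is asymptotically at most $\alpha/(\alpha+2\beta)$, and for exact Pareto or Weibull tails it tends to zero. The constant $\alpha/(\alpha+2\beta)$ is locally minimax even when all tail parameters are known. The estimator rests on a distribution-free identity that tells from the data where a fitted tail is better than counting. It works on ranges of probabilities spanning a power of $\ln n$, and this resolution is optimal up to the power.
\end{abstract}

\section{Introduction}

A small exceedance probability can be estimated by counting the observations above the target, or by fitting a model to the upper part of the sample. Counting is valid for every distribution, but its relative error grows as the target moves outward. Extreme value theory supplies the models: the generalized Pareto distribution (GPD) in the piecing-together approach (Smith 1987), and the Pareto tail in the plug-in approach (Hall and Weissman 1997). These help only beyond the unknown level at which the model becomes accurate.

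Moriyama (2024) asked how extreme the target has to be, and compared the relative mean squared errors (MSE) of the approaches in the Hall and Weibull classes. None won throughout, and a nonparametric one was the most stable when the class could not be assumed. Existing optimality theory works inside a tail model. This is true of the minimax bounds of Hall and Welsh (1984), Drees (2001) and Novak (2014), and of the adaptive thresholds of Grama and Spokoiny (2008), Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et al.\ (2025). Belzile and Davison (2026) review more than forty threshold rules. To our knowledge, no rule has been shown to be at least as good as counting when the model may be false.

This study gives such a rule. Let $X_1,\dots,X_n$ be iid with a continuous distribution function $F$, and put $\Fb:=1-F$. For an estimator $S$ of $\Fb$ and a set $I$ of targets, define
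$$\ell(S;I):=n\int_I\left(\frac{S(x)}{\Fb(x)}-1\right)^2\dd F(x),\qquad R(S,F):=\E[\ell(S;\mathbb{R})].$$
Thus $R/n$ is the relative MSE for the exceedance probability of the next observation. This is a tail criterion. Counting has relative MSE about $1/(np)$ at level $p$, so every decade of small probabilities down to $1/n$ contributes about equally.

The best estimator based on counts has risk $H_n:=\sum_{i=1}^n i^{-1}$ for every $F$. We construct a nonincreasing piecing-together estimator $\widehat S$ such that, for all large $n$,
$$R(\widehat S,F)<H_n\quad\text{for every continuous }F.$$
If $F$ is in the Hall class, that is $\Fb(x)=Ax^{-\alpha}\{1+Bx^{-\beta}+o(x^{-\beta})\}$ with $A,\alpha,\beta>0$, the same estimator satisfies
$$\limsup_{n\to\infty}\frac{R(\widehat S,F)}{H_n}\le\frac{\alpha}{\alpha+2\beta},$$
and this constant is locally minimax. To first order, therefore, nothing is paid for ignorance of $\beta$ or for protection against every other continuous distribution.

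The closest earlier results are in decision theory. Brown (1988) and Yu (1989) showed that best invariant estimators of a continuous distribution function are inadmissible under Cram\'er--von Mises losses with certain weights $F^a\Fb^{\,b}$, $a,b\ge-1$. Brown's improvement is of smaller order than the risk. Relative error corresponds to $a=0$, $b=-2$, and here the risk can be divided by an unbounded factor. The reason is that the error of counting has about $\ln n$ effective dimensions, so the phenomenon of Stein (1956) appears at first order. Estimating a loss from residuals in high dimension goes back to Li (1989) and Beran and D\"umbgen (1998), among others. To turn an asymptotic inequality into an exact one we adapt Brown's device of splitting the sample at a fixed point.

The results are theoretical. Constants and powers of $\ln n$ are not optimized, and the sample size required by the proofs is very large. Section 2 defines the estimators and states the main theorems. Section 3 compares them with the lower bounds. All proofs are given in the Appendix.

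\section{Tail probability estimation}

Write $X_{(1)}>\dots>X_{(n)}$ for the order statistics, $N(x):=\#\{i:X_i>x\}$ and $L:=\ln n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{The counting estimator as a nonparametric approach}

The estimator $N/n$ has infinite risk, because $\int_0^1(1-p)p^{-1}\dd p=\infty$. The proper benchmark removes one count:
$$\widetilde S(x):=n^{-1}(N(x)-1)_+.$$
We call it the counting estimator. The next proposition is a computation of the kind made by Aggarwal (1955).

\begin{proposition}
Among the estimators that are functions of $N(x)$ alone, $\widetilde S$ has the smallest risk. For every continuous $F$,
$$\E[\ell(\widetilde S;\{N=i\})]=\frac1i-\frac1{n+1}\quad(1\le i\le n),\qquad R(\widetilde S,F)=H_n.$$
\end{proposition}

We next change $\widetilde S$ by less than one count. For $z\in\mathbb{R}$ let $Y:=N(z)$. Put $g_z:=0$ if $Y\le1$, and otherwise
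$$g_z(x):=\begin{cases}1,&x\le z,\\[1mm]
-\dfrac34\left(1-\dfrac Yn\right)\dfrac{(N(x)-1)_+}{Y-H_Y},&x>z.\end{cases}$$
Let $\mu$ be the probability measure with density $2^{-1}(e+|z|)^{-1}\{\ln(e+|z|)\}^{-2}$, and define
$$S^\circ(x):=\widetilde S(x)+\frac1{13n}\int g_z(x)\,\mu({\rm d}z).$$

\begin{proposition}
Let $n\ge12$. Then $S^\circ$ is nonincreasing, takes values in $[0,1]$ and satisfies $n|S^\circ-\widetilde S|\le1$. For every continuous $F$,
$$R(S^\circ,F)\le H_n-\frac1{52}\int\Gamma(\Fb(z))\,\mu({\rm d}z),\qquad \Gamma(s):=\frac{(1-s)\,\Prob({\rm Bin}(n,s)\ge2)}{ns},$$
where $\Gamma(0):=0$.
\end{proposition}

This gain is small. Its role is to pay for the rare samples on which a fitted tail is accepted by mistake.

\subsection{The piecing-together approach}

Let $\mathcal G$ be a countable family of nonincreasing functions $G:\mathbb{R}\to[0,1]$ whose subgraphs form a Vapnik--Chervonenkis (VC) class of index at most $V\ge1$. Both $\mathcal G$ and $V$ may depend on $n$. The main example consists of the GPD and Weibull tails
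\begin{equation}\label{family}
\{1+\gamma(x-u)_+/\sigma\}^{-1/\gamma}\quad(\gamma\ge0),\qquad \exp\{-(x_+/\sigma)^\kappa\}\quad(\kappa>0),
\end{equation}
with $u\in\mathbb{R}$, $\sigma>0$ and the usual reading at $\gamma=0$. Members of $\mathcal G$ are taken with rational parameters, which avoids questions of measurability. The index is finite for every parametric family defined by finitely many arithmetic operations, inequalities, exponentials and logarithms (Wilkie 1996; Laskowski 1992).

Let $m$ be the smallest power of two that is at least $L^{10}$, and let $w$ be a positive integer multiple of $\ln2$. Put
$$\lambda:=V\ln L,\qquad k_j:=me^{jw},\qquad J:=\max\{j:k_j\le n/2\}.$$
For $1\le j\le J$, the $j$th block of targets and its residual sum of squares are
$$I_j:=\{x:k_{j-1}\le N(x)<k_j\},\qquad D_j(G):=\sum_{k_{j-1}\le i<k_j}\left(\frac{nG(X_{(i)})}{i}-1\right)^2.$$
We say that $G$ is \emph{in the band} on block $j$ if $|nG(X_{(i)})-i|\le L\sqrt i$ for all $k_{j-1}\le i\le k_j$.

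\begin{theorem}
There are absolute constants $K\ge1$ and $n_0$ with the following property. Let $n\ge n_0$, $\lambda\le w\le L/2$ and $\tau:=K\sqrt{w\lambda}$. For every continuous $F$, with probability at least $1-L^{-40}$, both statements below hold for all $j\le J$.
\begin{itemize}
\item[{\rm (i)}] Every $S$ with $|nS-N|\le2$ satisfies $|\ell(S;I_j)-w|\le\tau$.
\item[{\rm (ii)}] Every $G\in\mathcal G$ that is in the band on block $j$ and has $\min\{D_j(G),\ell(G;I_j)\}\le3w$ satisfies
$$|D_j(G)-w-\ell(G;I_j)|\le\tau.$$
\end{itemize}
\end{theorem}

Hence $D_j(G)-w$ measures the true error of a fitted tail, whatever $F$ is and however $G\in\mathcal G$ was fitted. When $w$ is large compared with $\lambda$, this locates the useful range of extreme value theory from the data. Up to a margin $2\tau$, a fit in the band beats counting on $I_j$ if and only if $D_j(G)<2w$.

Suppose from now on that
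\begin{equation}\label{w}
100K^2\lambda\le w\le L/2,
\end{equation}
so that $\tau\le w/10$. We say that $G$ \emph{passes} block $j$ if it is in the band there and $D_j(G)\le w+2\tau$. Let
$$\mathcal A:=\big\{\mu\{z:2\le N(z)\le m\}\ge L^{-3}\big\}$$
be the event that the largest observations are not too concentrated. On $\mathcal A$, let $\widehat J$ be the largest $j\le J$ such that a single $G\in\mathcal G$ passes all of the blocks $1,\dots,j$. Let $\widehat G$ be the first such $G$ in a fixed enumeration. If $\mathcal A$ fails or no $G$ passes block 1, put $\widehat J:=0$. With $\widehat k:=k_{\widehat J}$, the estimator is
$$\widehat S(x):=\begin{cases}\min\big[\max\{\widehat G(x),m/n\},(\widehat k-2)/n\big],&m\le N(x)<\widehat k,\\ S^\circ(x),&\text{otherwise.}\end{cases}$$
The truncation makes $\widehat S$ nonincreasing. Residuals of quantile plots were used to select thresholds by Beirlant et al.\ (1996), and successive lack-of-fit tests by Grama and Spokoiny (2008). Here the test is calibrated against the loss of counting.

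To describe the gain, let $k_F$ be the largest integer $k\le n$ such that
$$\inf_{G\in\mathcal G}\ \sup_{x:\,1\le n\Fb(x)\le k}\left|\frac{G(x)}{\Fb(x)}-1\right|<\frac1{\sqrt k},$$
with $k_F:=1$ if there is none. This is the number of exceedances at which the model error balances the sampling error. The next theorem is the main result.

\begin{theorem}
There are absolute constants $n_1$ and $C$ such that the following hold whenever $n\ge n_1$ and \eqref{w} is satisfied, for every continuous $F$.
\begin{itemize}
\item[{\rm (i)}] $R(\widehat S,F)<R(\widetilde S,F)=H_n$.
\item[{\rm (ii)}] With probability at least $1-L^{-40}$, for all $j\le\widehat J$,
$$\ell(\widehat S;I_j)\le\frac{5\tau}{w}\,\ell(\widetilde S;I_j)\le\frac12\,\ell(\widetilde S;I_j).$$
\item[{\rm (iii)}] $R(\widehat S,F)\le H_n-\Prob(\mathcal A)\ln k_F+C\big(w+L\sqrt{\lambda/w}\big)$.
\end{itemize}
\end{theorem}

Part (i) has no remainder term. Part (ii) shows that the integral does not hide a loss on some blocks behind a gain on others.

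For a continuous $F_0$ and $\rho,b>0$, define
$$\mathcal N(F_0,\rho,b):=\big\{F\text{ continuous}:|\Fb(x)-\Fb_0(x)|\le b\,\Fb_0(x)^{1+\rho}\text{ for all }x\big\}.$$

\begin{cor}
Suppose that $\mathcal G$ contains the family \eqref{family}, $\lambda=o(w)$ and $w=o(L)$. Let $\Fb_0$ be of the form \eqref{family} with real parameters and let $\rho>0$, or let $F_0$ be in the Hall class and $\rho=\beta/\alpha$. Then, for every $b>0$,
$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal N(F_0,\rho,b)}\frac{R(\widehat S,F)}{H_n}\le\frac1{1+2\rho}.$$
In particular $R(\widehat S,F_0)/H_n\to0$ if $\Fb_0$ is of the form \eqref{family}.
\end{cor}

\subsection{The plug-in approach}

When only Pareto tails are fitted, $\widehat G$ is an estimator of plug-in type. It is then also accurate at individual targets, including those beyond the sample.

\begin{cor}
Let $\mathcal G$ consist of the tails $\min\{1,Ax_+^{-\alpha}\}$, and suppose \eqref{w} and $w=o(L)$. Let $\Fb_0$ be of this form with real parameters, and put $r_n:=e^{-w}n^{2\rho/(1+2\rho)}$. There are $c,C$ depending only on $(F_0,\rho,b)$ such that, for large $n$ and all $F\in\mathcal N(F_0,\rho,b)$,
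$$R(\widehat S,F)\le\frac{\ln n}{1+2\rho}+Cw.$$
Moreover, with probability at least $1-2L^{-40}$,
$$\left|\ln\frac{\widehat G(x)}{\Fb(x)}\right|\le\frac{CL}{\sqrt{r_n}}\ln\frac1{\Fb(x)}\quad\text{for all $x$ with }n\Fb(x)\le cr_n,$$
and $\widehat S(x)=\widehat G(x)$ whenever $2m\le n\Fb(x)\le cr_n$.
\end{cor}

Take $w$ of order $\ln\ln n$. In the Hall class the risk is then at most $\alpha(\alpha+2\beta)^{-1}\ln n+O(\ln\ln n)$. Up to logarithmic factors, the relative error of $\widehat G$ is at most $n^{-\beta/(\alpha+2\beta)}$ from $x=n^{1/(\alpha+2\beta)}$ onward. This is the level at which Moriyama (2024) made the comparison.

Targets beyond the sample have to be estimated by $\widehat G$ and not by $\widehat S$. Indeed, let $S$ be nonincreasing with finite risk for all continuous $F$. If $F$ is conditioned on $(-\infty,y]$, the loss is infinite when $S(y)>0$. Therefore $S(y)=0$ almost surely on $\{X_{(1)}\le y\}$.

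\section{Comparative study on tail probability estimators}

The constant in Corollary 1 cannot be improved, even by an estimator that knows $(F_0,\rho,b)$ and is allowed to fail outside the neighbourhood.

\begin{theorem}
For every continuous $F_0$ and all $\rho,b>0$,
$$\liminf_{n\to\infty}\ \inf_S\ \sup_{F\in\mathcal N(F_0,\rho,b)}\frac{R(S,F)}{H_n}\ge\frac1{1+2\rho},$$
where the infimum is over all estimators. The bound remains true if $F$ is required to coincide with $F_0$ sufficiently far in the tail.
\end{theorem}

By the last sentence, the bound holds within the Hall class with $A,B,\alpha,\beta$ all known. Letting $\rho\downarrow0$ shows that counting is asymptotically minimax over all continuous distributions. It also shows that no uniform first-order gain is possible in the Weibull class unless its remainder is quantified. Table 1 collects the results.

\begin{table}[h]
\centering
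\caption{Limit of the maximal risk divided by $H_n$, with $\widehat S$ as in Corollary 1}
\medskip
\begin{tabular}{|l||ccc|}
\hline
Set of distributions & counting $\widetilde S$ & $\widehat S$ & minimax value\\ \hline
All continuous distributions & $1$ & $1$ & $1$\\
$\mathcal N(F_0,\beta/\alpha,b)$, $F_0$ in the Hall class & $1$ & $\alpha/(\alpha+2\beta)$ & $\alpha/(\alpha+2\beta)$\\
$\mathcal N(F_0,\rho,b)$, $\Fb_0$ as in \eqref{family} & $1$ & $1/(1+2\rho)$ & $1/(1+2\rho)$\\
A single tail as in \eqref{family} & $1$ & $0$ & $0$\\ \hline
\end{tabular}
\end{table}

The Burr distributions simulated by Moriyama (2024) have $\alpha/\beta=1/2$, $1$ and $3$. The corresponding constants are $1/5$, $1/3$ and $3/5$. By Theorem 2 (i), further models can be added to $\mathcal G$ without losing domination, as long as \eqref{w} holds.

It remains to ask how local the guarantee can be. For fixed $V$, Theorem 2 (ii) applies to blocks whose probabilities span a factor $e^w=(\ln n)^C$. The next result shows that blocks spanning $(\ln n)^{o(1)}$ are too short. It uses the nonrandom versions
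$$W_j:=\{x:k_{j-1}\le n\Fb_0(x)<k_j\}$$
of the blocks.

\begin{proposition}
Let $F_0$ be continuous and $\ln2\le w=o(\ln\ln n)$. Suppose that under $F_0$ an estimator $S$ satisfies $\max_{j\le J}\ell(S;W_j)\le w$ with probability tending to one. Then there are $j_n\le J$ and continuous $F_n$, equal to $F_0$ outside $W_{j_n}$, such that under $F_n$
$$\Prob\big(\ell(S;W_{j_n})\ge10^{-2}\ln\ln n\big)\to1,\qquad\text{whereas}\qquad\E[\ell(\widetilde S;W_{j_n})]\le w+o(1).$$
\end{proposition}

Thus an estimator that gains on all such short ranges at one distribution loses by an unbounded factor at another. This agrees with the absence of a winner in comparisons at a single target. Over wider ranges the comparison does have a winner.

\appendix
\section{Appendix}

\subsection{Proofs of Propositions 1 and 2}

We integrate in $u=\Fb(x)$, which is uniform under $F$. If $N\sim{\rm Bin}(y,u/s)$ and $i\le y$, beta integrals give
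\begin{equation}\label{beta}
\int_0^s\Prob(N=i)\dd u=\frac s{y+1},\quad \int_0^s\Prob(N=i)\frac{{\rm d}u}u=\frac1i,\quad \int_0^s\Prob(N=i)\frac{{\rm d}u}{u^2}=\frac y{s\,i(i-1)}.
\end{equation}
The second formula needs $i\ge1$. The third needs $i\ge2$, and that integral is infinite for $i\le1$.

Take $y=n$ and $s=1$. A value $a$ on $\{N=i\}$, $i\ge2$, contributes
$$n\left\{\frac{na^2}{i(i-1)}-\frac{2a}i+\frac1{n+1}\right\}$$
to the risk. The minimum is $i^{-1}-(n+1)^{-1}$, attained at $a=(i-1)/n$. For $i\le1$ only $a=0$ gives a finite contribution, namely $n/(n+1)$. Summation proves Proposition 1.

For Proposition 2, note that $y-H_y=\sum_{i=2}^y(1-i^{-1})\ge(y-1)/2$. Hence $|g_z|\le3/2$, and $S_z:=\widetilde S+g_z/(13n)$ is nonincreasing with values in $[0,1]$. These properties pass to the average $S^\circ$. By convexity it suffices to prove $R(S_z,F)\le H_n-\Gamma(s)/52$ for $s:=\Fb(z)$.

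If $s\in\{0,1\}$, then $g_z=0$ $F$-almost everywhere and $\Gamma(s)=0$. Let $0<s<1$, $q:=1-s$ and $\varepsilon:=(N-1)_+-nu$. Then
\begin{equation}\label{diff}
n\{R(S_z,F)-H_n\}=\frac{2E_1}{13}+\frac{E_2}{169},\qquad E_1:=\E\int_0^1\frac{\varepsilon g_z}{u^2}\dd u,\quad E_2:=\E\int_0^1\frac{g_z^2}{u^2}\dd u.
\end{equation}
Condition on $Y=y\ge2$. For $u<s$ we have $N\sim{\rm Bin}(y,u/s)$, so \eqref{beta} gives
$$\int_0^s\frac{\E[(N-1)_+^2\mid y]}{u^2}\dd u=\frac{y(y-H_y)}s,\qquad \int_0^s\frac{\E[\varepsilon(N-1)_+\mid y]}{u^2}\dd u=\frac{(y-ns)(y-H_y)}s.$$
For $u>s$ we have $\E[\varepsilon\mid y]=-1+(y-ns)(1-u)/q$. Also $\int_s^1u^{-2}\dd u=q/s$, and $\int_s^1q^{-1}(1-u)u^{-2}\dd u=d_s/s$ with $0\le d_s\le1$. With $P_2:=\Prob(Y=2)$ and $P_3:=\Prob(Y\ge3)$, it follows that
$$sE_1=-\tfrac34\E[(1-Y/n)(Y-ns);Y\ge2]-q(P_2+P_3)+d_s\E[Y-ns;Y\ge2].$$
The binomial identity $\E[(Y-ns)f(Y)]=q\,\E[Y\{f(Y)-f(Y-1)\}]$ yields $\E[Y-ns;Y\ge2]=2qP_2$. For $n\ge12$ it also yields
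$$\E[(1-Y/n)(Y-ns);Y\ge2]=q\big\{2(1-2/n)P_2-\E[Y/n;Y\ge3]\big\}\ge q\big(\tfrac53P_2-P_3\big).$$
Therefore $sE_1\le-q(P_2+P_3)/4$.

Next, $y/(y-H_y)\le4$, and $\E[1-Y/n;Y\ge2]\le q(P_2+P_3)$ because $\E[Y-ns;Y\ge2]\ge0$. Thus
$$sE_2=q(P_2+P_3)+\frac9{16}\E\left[\Big(1-\frac Yn\Big)^2\frac Y{Y-H_Y};Y\ge2\right]\le\frac{13}4q(P_2+P_3).$$
Substitution in \eqref{diff} gives $R(S_z,F)-H_n\le(-1/26+1/52)\Gamma(s)$. \hfill$\Box$

\subsection{Proof of Theorem 1}

In this proof and the next, all constants are absolute and $n$ exceeds an absolute constant.

Let $Q(t):=\inf\{x:n\Fb(x)\le t\}$ for $0<t<n$. This function is strictly decreasing and $n\Fb(Q(t))=t$. We may write $X_{(i)}=Q(T_i)$, where $T_1<\dots<T_n$ are the order statistics of a uniform sample on $(0,n)$, and $T_0:=0$. Then $M(t):=N(Q(t))=\#\{i:T_i<t\}$, and
$$\ell(S;I_j)=\int_{T_{k_{j-1}}}^{T_{k_j}}\{nS(Q(t))-t\}^2\frac{{\rm d}t}{t^2}.$$

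By Koml\'os et al.\ (1975), on a suitable probability space there is a Brownian bridge $\mathbb B$ such that $Z(t):=\sqrt n\,\mathbb B(t/n)$ satisfies
$$\Prob\big(\sup\nolimits_t|M(t)-t-Z(t)|>CL+y\big)\le Ce^{-cy},\qquad y>0.$$
Let $h$ be the smallest power of two that is at least $L^4$. Let $\Omega_0$ be the event on which
\begin{itemize}
\item[(a)] $|T_{a+h}-T_a-h|\le h/L$ for $a=0,h,2h,\dots$ with $a+h\le n$;
\item[(b)] $|M(t)-t|\le L\sqrt t/4$ for $m/2\le t<n$;
\item[(c)] $\sup_t|M(t)-t-Z(t)|\le L^2$.
\end{itemize}
Each $T_{a+h}-T_a$ has the law of $T_h$. Bernstein's inequality for binomial variables therefore controls (a). It controls (b) as well, first at integers and then by monotonicity. A union bound gives $\Prob(\Omega_0^c)\le e^{-cL^2}$. On $\Omega_0$ we have $T_m\ge m/2$, so (b) and $M(T_i)=i-1$ imply
\begin{equation}\label{order}
|T_i-i|\le L\sqrt i/2\qquad(m\le i\le n).
\end{equation}

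\medskip\noindent\emph{Step 1: from the sum to an integral.}
Work on $\Omega_0$, and let $G$ be in the band on block $j$. Put
$$\phi(t):=nG(Q(t)),\qquad\theta(t):=\phi(t)-t,\qquad\xi(t):=M(t)-t,\qquad\psi:=\theta-\xi,$$
and $r_i:=\phi(T_i)-i$. Since $\phi$ is nondecreasing, $r_i\le\psi(t)\le r_{i+1}+1$ on $(T_i,T_{i+1}]$. Hence
\begin{equation}\label{env}
|\psi(t)|\le2L\sqrt t,\qquad|\theta(t)|\le3L\sqrt t\qquad(T_{k_{j-1}}<t\le T_{k_j}).
\end{equation}

Let $a$ run through the multiples of $h$ in $[k_{j-1},k_j)$, and put $\delta_a:=h+\phi(T_{a+h})-\phi(T_a)$. For $T_a<t\le T_{a+h}$ and $a\le i<a+h$ we have $|\psi(t)-r_i|\le\delta_a$, so that $|\psi(t)^2-r_i^2|\le CL\sqrt a\,\delta_a$. By (a), both $\int_{T_a}^{T_{a+h}}t^{-2}\dd t$ and $\sum_{a\le i<a+h}i^{-2}$ equal $\{1+O(L^{-1})\}h/a^2$. Therefore
\begin{equation}\label{sum}
\int_{T_{k_{j-1}}}^{T_{k_j}}\frac{\psi(t)^2}{t^2}\dd t=\{1+O(L^{-1})\}D_j(G)+O\Big(Lh\sum_a a^{-3/2}\delta_a\Big).
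\end{equation}
If $d\in[k_{j-1},k_j/2]$ is a power of two, then $\sum_{d\le a<2d}\delta_a=2d+r_{2d}-r_d\le3d$. The last term of \eqref{sum} is thus $O(Lh/\sqrt m)=O(1)$.

\medskip\noindent\emph{Step 2: a nonrandom interval.}
Let $U_j:=[k_{j-1}+L\sqrt{k_{j-1}},\,k_j-L\sqrt{k_j}]$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(U_j,t^{-2}{\rm d}t)$. By \eqref{order}, $U_j$ is contained in $(T_{k_{j-1}},T_{k_j}]$, and the difference of the two sets has $t^{-1}{\rm d}t$-measure $O(L/\sqrt m)$. Consequently, on $\Omega_0$,
\begin{equation}\label{cut}
\int_{T_{k_{j-1}}}^{T_{k_j}}\frac{f(t)^2}{t^2}\dd t=\|f\|^2+O(L^{-2})\qquad\text{if }|f(t)|\le3L\sqrt t.
\end{equation}

\medskip\noindent\emph{Step 3: Gaussian bounds.}
The covariance of $Z$ is dominated by that of Brownian motion. For $f$ supported on $U_j$, Hardy's inequality gives
$${\rm Var}\langle f,Z\rangle\le\int_0^\infty\Big(\int_s^\infty\frac{f(t)}{t^2}\dd t\Big)^2{\rm d}s\le4\|f\|^2.$$
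On the other hand, $\E\|Z\|^2=\int_{U_j}(t^{-1}-n^{-1})\dd t=w+O(1)$. Gaussian concentration gives $\Prob(|\|Z\|-\E\|Z\||>2y)\le2e^{-y^2/2}$, and in particular $\E\|Z\|=\sqrt w+O(1)$.

Let $\Theta_j$ be the set of functions $t\mapsto nG(Q(t))-t$ on $U_j$, $G\in\mathcal G$, that are bounded there in absolute value by $3L\sqrt t$. This set is nonrandom. Its subgraphs are preimages of those of $\mathcal G$ under a fixed map, so its VC index is at most $V$.

A class of index at most $V$ with envelope $\Phi$ can be covered by $CV(16e)^V\eta^{-2(V-1)}$ balls of radius $\eta\|\Phi\|$, for $0<\eta<1$ (van der Vaart and Wellner 1996, Theorem 2.6.7). Here $1<\|\Phi\|\le3L^{3/2}$. So $\Theta_j$ has a net $\Theta_j'$ of radius 1 with $\ln\#\Theta_j'\le C\lambda$. Since $J\le L$, a union bound gives an event $\Omega\subset\Omega_0$ with $\Prob(\Omega^c)\le L^{-40}$ on which, for all $j\le J$,
\begin{equation}\label{gauss}
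\big|\|Z\|-\sqrt w\big|\le C\sqrt\lambda,\qquad|\langle f,Z\rangle|\le C\sqrt\lambda\,\|f\|\quad(f\in\Theta_j').
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Work on $\Omega$. By (c), $\|\xi-Z\|\le L^2/\sqrt m\le1$. Hence $\|\xi\|=\sqrt w+O(\sqrt\lambda)$ and $\|\xi\|^2=w+O(\sqrt{w\lambda})$. If $|nS-N|\le2$, the function $nS(Q(t))-t$ differs from $\xi$ by at most $2/\sqrt m$ in norm. Together with \eqref{cut}, this proves (i).

For $G$ as in (ii), \eqref{env} shows that $\theta\in\Theta_j$. If $\ell(G;I_j)\le3w$, then $\|\theta\|=O(\sqrt w)$. If $D_j(G)\le3w$, then $\|\psi\|=O(\sqrt w)$ by \eqref{sum}. Since $\psi=\theta-\xi$, both norms are $O(\sqrt w)$ in either case. Choose $f\in\Theta_j'$ with $\|\theta-f\|\le1$. Then
$$|\langle\theta,\xi\rangle|\le|\langle f,Z\rangle|+\|Z\|+\|\theta\|=O(\sqrt{w\lambda}).$$
Using \eqref{sum}, \eqref{cut} and $w\le L$, we obtain
$$D_j(G)=\|\theta-\xi\|^2+O(1)=\ell(G;I_j)+w+O(\sqrt{w\lambda}).$$
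This proves (ii). \hfill$\Box$

\subsection{Proof of Theorem 2}

We keep the events $\Omega\subset\Omega_0$ of the preceding proof.

\medskip\noindent\emph{Proof of (ii).}
Let $\widehat J\ge1$ and $\phi:=n\widehat G\circ Q$. Truncation to an interval is a contraction, so
$$|n\widehat S(Q(t))-t|\le|\phi(t)-t|+{\rm dist}(t,[m,\widehat k-2])\qquad(T_m<t\le T_{\widehat k}).$$
By \eqref{order}, the square of the last term has $t^{-2}{\rm d}t$-integral $O(L^3/\sqrt m)$. Thus, on $\Omega_0$,
\begin{equation}\label{clip}
\ell(\widehat S;I)^{1/2}\le\ell(\widehat G;I)^{1/2}+C/L\qquad\text{for }I\subset\{m\le N<\widehat k\}.
\end{equation}
On $\Omega$, Theorem 1 (ii) gives $\ell(\widehat G;I_j)\le3\tau$ for $j\le\widehat J$, and so $\ell(\widehat S;I_j)\le4\tau$. By Theorem 1 (i), the losses of $\widetilde S$ and $S^\circ$ on $I_j$ are at least $w-\tau\ge0.9w$. This proves (ii). It also shows that $\Delta:=\ell(\widehat S;\mathbb{R})-\ell(S^\circ;\mathbb{R})$ satisfies
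\begin{equation}\label{delta}
\Delta\le-(w-5\tau)\widehat J\le0\qquad\text{on }\Omega.
\end{equation}

\medskip\noindent\emph{Proof of (i).}
On $\Omega_0$, \eqref{env} and \eqref{clip} give $\Delta\le CL^3$. In all cases $\Delta\le\int_{T_m}^n n^2t^{-2}\dd t\le n^2/T_m$, and
$$\E[T_m^{-4}]\le\{(m-1)(m-2)(m-3)(m-4)\}^{-1}\le1.$$
With \eqref{delta}, these bounds give
\begin{equation}\label{second}
\E[\Delta_+^2]\le CL^6\,\Prob(\Omega^c)+n^4\,\Prob(\Omega_0^c)^{1/2}\le CL^{-34}.
\end{equation}

This alone does not suffice, because the gain in Proposition 2 can be arbitrarily small as $F$ varies. We link the two by the following inequality for $Y\sim{\rm Bin}(n,s)$:
\begin{equation}\label{bin}
\Prob(2\le Y\le m)^{1/2}\le Cm\,\Gamma(s)\qquad(0\le s\le1).
\end{equation}
It is trivial for $s\in\{0,1\}$. If $0<ns\le1$, then $\Prob(Y\ge2)\ge\Prob(Y=2)\ge c(ns)^2$, so
$$\Prob(Y\ge2)^{1/2}\le C\,\Prob(Y\ge2)/(ns)\le C\,\Gamma(s).$$
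If $1<ns<n$, then $\Prob(Y\ge2)\ge c$, and we use
$$\Prob(Y=y)=\frac{(y+1)(y+2)}{(n-y)(n-y-1)}\Big(\frac{1-s}s\Big)^2\Prob(Y=y+2).$$
Summing over $y\le m$ gives $\Prob(Y\le m)\le\{Cm(1-s)/(ns)\}^2$. This proves \eqref{bin}.

Since $\Delta=0$ outside $\mathcal A$, the definition of $\mathcal A$ gives
$$\Delta_+\le L^3\int\Delta_+\mathbf 1\{2\le N(z)\le m\}\,\mu({\rm d}z).$$
Put $\Gamma_F:=\int\Gamma(\Fb(z))\,\mu({\rm d}z)$. The Cauchy--Schwarz inequality, \eqref{second}, \eqref{bin} and $m\le2L^{10}$ give
$$\E[\Delta_+]\le CL^3L^{-17}m\,\Gamma_F\le CL^{-4}\Gamma_F.$$
By Proposition 2,
$$R(\widehat S,F)\le H_n-\big(\tfrac1{52}-CL^{-4}\big)\Gamma_F.$$
The bracket is positive for $n\ge n_1$. Moreover $\Gamma_F>0$, because $\{z:0<\Fb(z)<1\}$ is a nonempty open interval and $\mu$ has a positive density. This proves (i).

\medskip\noindent\emph{Proof of (iii).}
Let $j_F$ be the largest $j\ge0$ with $k_j\le k_F/2$, or $0$ if there is none. Then $j_F\le J$ and
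$$wj_F\ge\ln k_F-w-\ln(2m)\ge\ln k_F-Cw.$$
If $j_F\ge1$, take $G$ as in the definition of $k_F$. Then $|nG(Q(t))-t|\le t/\sqrt{k_F}\le\sqrt t$ for $1\le t<k_F$. On $\Omega$, \eqref{order} shows for every $j\le j_F$ that $G$ is in the band on block $j$ and that $\ell(G;I_j)\le1$. Theorem 1 then gives $D_j(G)\le w+1+\tau\le w+2\tau$. Hence $\widehat J\ge j_F$ on $\Omega\cap\mathcal A$. By \eqref{delta} and \eqref{second},
$$\E[\Delta]\le-(w-5\tau)j_F\{\Prob(\mathcal A)-L^{-40}\}+CL^{-17}.$$
Now use $R(S^\circ,F)\le H_n$ and $\tau j_F\le\tau L/w=KL\sqrt{\lambda/w}$. \hfill$\Box$

\subsection{Proofs of Corollaries 1 and 2}

Constants now depend on $(F_0,\rho,b)$. If $F_0$ is in the Hall class, $\mathcal N(F_0,\beta/\alpha,b)$ is contained in a neighbourhood of the Pareto law $\min\{1,Ax_+^{-\alpha}\}$ with the same $\rho$ and a larger $b$. That law is a GPD, so we may assume that $\Fb_0$ is of the form \eqref{family}.

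Let $F\in\mathcal N(F_0,\rho,b)$. Choose $x_0$ with $b\Fb_0(x_0)^\rho\le1/2$. If $\Fb(x)<\Fb_0(x_0)/2$, then $x>x_0$, and so $|\Fb_0(x)/\Fb(x)-1|\le C\Fb(x)^\rho$. Members of $\mathcal G$ approximate $\Fb_0$ uniformly on compact sets. Therefore
$$k_F\ge k^*:=cn^{2\rho/(1+2\rho)}.$$

Consider the interval $\{z:L\le n\Fb_0(z)\le2L\}$. On it $L/2\le n\Fb(z)\le3L$. With probability at least $1-e^{-cL}$, we thus have $2\le N(z)\le m$ throughout the interval. Its $\mu$-measure is of order $L^{-2}$ for a GPD with $\gamma>0$, and of order $L^{-1}(\ln L)^{-2}$ in the other cases. Hence $\Prob(\mathcal A^c)\le e^{-cL}$. Corollary 1 now follows from Theorem 2 (iii). Its last assertion follows by letting $\rho\to\infty$.

For Corollary 2, let $k=k_{j^*}$ be the largest $k_j$ not exceeding $k^*/2$. Then $k\ge cr_n$, and $j^*\ge1$ for large $n$. Work on $\Omega\cap\mathcal A$, where $\widehat J\ge j^*$.

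For $x\ge X_{(k)}$ we have $\Fb_0/\Fb=1+O(k^{-1/2})$, and $\ln(\widehat G/\Fb_0)$ is an affine function of $\ln\Fb_0$. By the band and \eqref{order}, this function is $O(L/\sqrt k)$ at $X_{(k)}$ and at $X_{(k/2)}$. The values of $\ln\Fb_0$ at these two points differ by $\ln2+o(1)$. Consequently
\begin{equation}\label{point}
|\ln\{\widehat G(x)/\Fb(x)\}|\le CLk^{-1/2}\ln\{1/\Fb(x)\}\qquad(x\ge X_{(k)}).
\end{equation}
By \eqref{order} this covers all $x$ with $n\Fb(x)\le k/2$. If also $n\Fb(x)\ge2m$, then $m\le N(x)<\widehat k$ and the truncation is inactive. This proves the pointwise assertions.

Let $I:=\{m\le N<k\}$. By \eqref{w}, $k_{j^*-1}\le kL^{-100}$. So \eqref{point} shows that the total loss of $\widehat G$ on the first $j^*-1$ blocks is $o(1)$. Its loss on block $j^*$ is at most $3\tau$, and \eqref{clip} gives $\ell(\widehat S;I)\le w$.

On $\Omega_0$ we have $\ell(\widetilde S;I)\le CL^3$, and the square roots of $\ell(S^\circ;I)$ and $\ell(\widetilde S;I)$ differ by at most $T_m^{-1/2}\le CL^{-5}$. Later blocks can only decrease $\Delta$ on $\Omega$. Hence
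$$\Delta\le w+1-\ell(\widetilde S;I)\qquad\text{on }\Omega\cap\mathcal A.$$
The argument for \eqref{second} shows that $\E[\ell(\widetilde S;I);(\Omega\cap\mathcal A)^c]=o(1)$. Proposition 1 gives $\E[\ell(\widetilde S;I)]\ge\ln(k/m)-1$. Using \eqref{second} once more, we conclude that
$$R(\widehat S,F)\le H_n-\ln(k/m)+Cw\le\frac{L}{1+2\rho}+Cw.$$
\hfill$\Box$

\subsection{Proof of Theorem 3}

Fix $r\in(0,1)$ and a small $\eta>0$. Put $p_*:=n^{-1/(1+2\rho)}$, $a:=p_*^\rho/L$ and $u_l:=r^l$. Let $d$ be the largest integer with $u_d\ge p_*$, so that $d=O(L)$. For $\vartheta\in[-a,a]^d$, let $\Psi_\vartheta$ be the function on $[0,1]$ that interpolates linearly the values
$$\Psi_\vartheta(0)=0,\quad\Psi_\vartheta(u_{d+1})=u_{d+1},\quad\Psi_\vartheta(u_l)=u_l(1+\vartheta_l)\ \ (1\le l\le d),\quad\Psi_\vartheta(1)=1.$$
Then $\Psi_\vartheta'=1+O(a)$ and $|\Psi_\vartheta(u)-u|\le au\,\mathbf 1\{u>rp_*\}$. For large $n$, $\Fb_\vartheta:=\Psi_\vartheta\circ\Fb_0$ therefore defines a member of $\mathcal N(F_0,\rho,b)$. It equals $F_0$ far in the tail and has density $\Psi_\vartheta'\circ\Fb_0$ with respect to $F_0$.

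Give the $\vartheta_l$ independent priors with density $a^{-1}\cos^2\{\pi\vartheta_l/(2a)\}$, each of Fisher information $\pi^2/a^2$. Fix $x$ with $u:=\Fb_0(x)\in[n^\eta p_*,n^{-\eta}]$, and let $j$ satisfy $u_{j+1}<u\le u_j$. Let $\partial_v$ denote differentiation in $\vartheta$ in the direction
$$v_l:=\min\{1,u_j/u_l\}-u_j\in[0,1].$$
Then $\partial_v\Psi_\vartheta(y)=\min\{y,u_j\}-yu_j$ for $y\ge u_d$. This function vanishes for $y\le u_{d+1}$ and is linear in between. The Fisher information of one observation in this direction is
$$\mathcal I_v=\int_0^1\frac{(\partial_v\Psi_\vartheta')^2}{\Psi_\vartheta'}\dd y\le\{1+o(1)\}\Big\{u_j(1-u_j)+\frac{u_d}{1-r}\Big\}=\{1+o(1)\}u_j.$$

We use the van Trees inequality (Gill and Levit 1995) in the direction $v$. With $\E$ including the prior, it states that
$$\E[\{S(x)-\Psi_\vartheta(u)\}^2]\ge\frac{\{\E[\partial_v\Psi_\vartheta(u)]\}^2}{n\E[\mathcal I_v]+\pi^2|v|^2/a^2}.$$
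The numerator is $u^2(1-u_j)^2$. Also $|v|^2/a^2=O(L^3np_*)=o(nu_j)$. The right side is thus at least $\{1-o(1)\}ru/n$, uniformly in $x$ and $S$. Since $\Psi_\vartheta(u)/u$ and $\Psi_\vartheta'$ tend to one uniformly, the Bayes risk is at least
$$\{1-o(1)\}\,r\int_{n^\eta p_*}^{n^{-\eta}}\frac{{\rm d}u}u=\{1-o(1)\}\,r\Big(\frac1{1+2\rho}-2\eta\Big)\ln n.$$
Let $r\uparrow1$ and $\eta\downarrow0$. \hfill$\Box$

\subsection{Proof of Proposition 3}

Put $v:=(\ln L)/2$. For $j\le J$ and $a:=k_{j-1}$, define
$$\theta_j(t):=\sqrt{v/a}\,(\min\{t-a,2a-t\})_+,\qquad n\Fb^{(j)}:=n\Fb_0+\theta_j(n\Fb_0).$$
Both $|\theta_j'|$ and $\theta_j(t)/t$ are at most $\sqrt{v/m}=o(1)$. So $F^{(j)}$ is a continuous distribution function, and it equals $F_0$ outside $W_j$. The $\theta_j'$ have essentially disjoint supports, and
$$\int\theta_j'\dd t=0,\qquad\int(\theta_j')^2\dd t=v,\qquad\int\theta_j^2\,t^{-2}\dd t\ge v/48.$$

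Let $\Lambda_j:=\prod_i\{1+\theta_j'(n\Fb_0(X_i))\}$ be the likelihood ratio. Under $F_0$ we have $\E[\Lambda_j\Lambda_l]=1$ for $j\ne l$, and $\E[\Lambda_j^2]\le e^v=\sqrt L$. Since $J\ge cL/\ln L$, the variance of $J^{-1}\sum_j\Lambda_j$ tends to zero. Hence the set of samples in the hypothesis also has probability tending to one under $F_n:=F^{(j_n)}$, for some $j_n$. On that set, the triangle inequality shows that the loss with respect to $F_n$ satisfies
$$\ell(S;W_{j_n})\ge\{1-o(1)\}\big(\sqrt{v/48}-\sqrt w\big)^2=\{1-o(1)\}\frac{\ln L}{96}.$$

Finally, if $N\sim{\rm Bin}(n,t/n)$, then $\E[\{(N-1)_+-t\}^2]\le\E[(N-1-t)^2]\le t+1$. Under $F_n$ the set $W_{j_n}$ still corresponds to $k_{j_n-1}\le t<k_{j_n}$. Integration against $t^{-2}{\rm d}t$ gives $\E[\ell(\widetilde S;W_{j_n})]\le w+1/m$. \hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
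\item Aggarwal, O. P. (1955). Some minimax invariant procedures for estimating a cumulative distribution function. \emph{Ann. Math. Statist.} 26.
\item Beirlant, J., Vynckier, P. and Teugels, J. L. (1996). Tail index estimation, Pareto quantile plots, and regression diagnostics. \emph{J. Amer. Statist. Assoc.} 91, 1659--1667.
\item Belzile, L. R. and Davison, A. C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.
\item Beran, R. and D\"umbgen, L. (1998). Modulation of estimators and confidence sets. \emph{Ann. Statist.} 26, 1826--1856.
\item Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. \emph{Electron. J. Stat.} 9, 2751--2792.
\item Brown, L. D. (1988). Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. \emph{Ann. Statist.} 16, 1567--1593.
\item Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.
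\item Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29, 266--294.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Grama, I. and Spokoiny, V. (2008). Statistics of extremes by oracle estimation. \emph{Ann. Statist.} 36, 1619--1648.
\item Hall, P. and Weissman, I. (1997). On the estimation of extreme tail probabilities. \emph{Ann. Statist.} 25, 1311--1326.
\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.
\item Laskowski, M. C. (1992). Vapnik--Chervonenkis classes of definable sets. \emph{J. London Math. Soc.} 45, 377--384.
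\item Lederer, J., Sabourin, A. and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.
\item Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17, 1001--1008.
\item Moriyama, T. (2024). On tail inference in iid settings with nonnegative extreme value index. arXiv:2409.00906.
\item Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. \emph{Bernoulli} 20, 979--989.
\item Smith, R. L. (1987). Estimating tails of probability distributions. \emph{Ann. Statist.} 15, 1174--1207.
\item Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.} 1, 197--206.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1051--1094.
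\item Yu, Q. (1989). Inadmissibility of the empirical distribution function in continuous invariant problems. \emph{Ann. Statist.} 17, 1347--1359.
\end{list}}

\end{document}
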